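\documentclass[reqno,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ba}{\bs a}\newcommand{\bb}{\bs b}\newcommand{\bc}{\bs c}
\newcommand{\bd}{\bs d}\newcommand{\bff}{\bs f}\newcommand{\bk}{\bs k}
\newcommand{\bn}{\bs n}\newcommand{\bu}{\bs u}\newcommand{\bv}{\bs v}
\newcommand{\by}{\bs y}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\eps}{\varepsilon}\newcommand{\beps}{\bs\varepsilon}
\newcommand{\bth}{\bs\theta}\newcommand{\bTh}{\bs\Theta}
\newcommand{\bpsi}{\bs\psi}\newcommand{\bchi}{\bs\chi}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
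\newcommand{\cK}{\mathcal K}\newcommand{\cM}{\mathcal M}\newcommand{\cR}{\mathcal R}
\newcommand{\sD}{\mathsf D}\newcommand{\dt}{\Delta t}\newcommand{\vs}{\varsigma}
\newcommand{\Om}{\Omega}\newcommand{\Qad}{Q_{\mathrm{ad}}}\newcommand{\Pad}{\mathrm P_{\mathrm{ad}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asmp}{Assumption}[section]
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}

\title{Second-order error estimates for finite volume element approximations
of optimally controlled immiscible displacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar, Ruiz Baier and Sandilya obtained the error bound $O(h+\dt)$ for a mixed and
discontinuous finite volume element approximation of an optimal water injection problem.
We show that the same discrete spaces give $O(h^2+\dt^2)$ for the control and for the state
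and costate saturations, in $L^2$ norms over time. For this we use implicit midpoint time
stepping, and either a Green--Gauss gradient in the lower-order terms or a penalty parameter
of size $h^{-1}$. The existence of a discrete solution is part of the result, no relation between
$h$ and $\dt$ is required, and the mesh need not resolve the wells. We assume a convex polygon,
smooth nondegenerate coefficients, regularised wells, quasi-uniform meshes, saturations in
$H^1(0,T;H^2)$ with bounded state gradient, and positivity of the Hessian on the critical cone.
\end{abstract}

\section{Introduction}

\paragraph{Scope.}
In water flooding, an injection rate is chosen so that little oil is left in the reservoir
and little water is spent. The flow is described by Darcy's law coupled to a quasilinear
parabolic equation for the saturation. A common discretisation pairs lowest-order
Raviart--Thomas velocities with piecewise linear saturations. Its finite volume element (FVE)
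version \cite{kumar12} combines the mixed covolume method of \cite{chou98} with the
discontinuous FVE (DFVE) method of \cite{ye04}.

Such velocities are only first-order accurate, and most error bounds for the saturation
inherit that order. For uncontrolled miscible displacement with continuous Galerkin elements
and $H^1$ well data, Sun and Wu \cite{sun21} showed that this loss does not occur. They proved
the bound $O(h^2+\dt)$, uniformly in time, by using negative-norm estimates for the velocity.

\paragraph{Optimal control of immiscible displacement.}
Chang, Cao, Yang, Sun and Liu \cite{chang14} derived the optimality system of the injection
problem and analysed a finite element approximation. Kumar, Ruiz Baier and Sandilya \cite{krs}
discretised that system by the mixed FVE/DFVE method. Their Theorem~4.3 bounds the errors in the
control, states and costates by $C(h+\dt)$. It uses coercivity of the Hessian on arbitrary
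differences of admissible controls, and it presupposes a discrete solution. We know of no better
rate for this problem with these spaces. For control of the linear heat equation, second order
in time was obtained in \cite{meidner11,daniels15}.

Our main result, Theorem~\ref{thm:main}, gives a discrete solution near the reference solution,
and shows that every such solution satisfies
\begin{equation}\label{intro}
\norm{q-q_h}_{L^2(0,T)}+\norm{c-c_h}_{L^2(0,T;L^2)}+\norm{c^*-c_h^*}_{L^2(0,T;L^2)}
\le C\Big(h^2+\dt^k+(1-\vs)\frac h\xi\Big).
\end{equation}
Here $k=1$ denotes backward Euler, $k=2$ the implicit midpoint rule, and $\xi$ the penalty
parameter. The value $\vs=0$ gives the spatial scheme of \cite{krs}, while $\vs=1$ replaces the
elementwise gradient in the lower-order terms by a Green--Gauss gradient. Thus the spatial order
doubles if $\vs=1$, or if $\vs=0$ and $\xi\ge h^{-1}$, and the temporal order doubles if $k=2$.
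For $\vs=1$, Theorem~\ref{thm:unif} bounds the same three errors uniformly in time by
$C(h^2|\log h|^{1/2}+\dt)$. The parameters $h$ and $\dt$ must be small but are unrelated.

We require $c,c^*\in H^1(0,T;H^2)$, $\nabla c\in L^\infty$, and positivity of the Hessian on the
critical cone. These conditions are weaker than those used in \cite{krs}. On the other hand,
we assume a convex polygon and $C^3$ coefficients, which are not listed there. The wells are
regularised, the diffusion is nondegenerate, and the meshes are quasi-uniform. Our time steps are
fully implicit, so even for $k=1$ they differ from those of \cite{krs};
see Section~\ref{sec:fve}.

The proof expands the discrete gradient of the cost about the reference control, with a
quadratic remainder. As in \cite{sun21}, the velocity errors are measured in a negative norm, by
the duality argument of \cite{douglas85}. The term $h/\xi$ arises because the elementwise gradient
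is not adjoint consistent. Edge corrections and large penalties are the classical remedies for
such a defect \cite{arnold02}. The control is treated by variational discretisation
\cite{hinze05}, and the critical cone is used as in \cite{casas12}.

\paragraph{Outline.}
Section~\ref{sec:model} contains the optimality system and the assumptions.
Section~\ref{sec:fve} defines the schemes and collects properties of the discrete forms.
The error estimates are proved in Section~\ref{sec:error}, and Section~\ref{sec:impl}
comments on implementation.

\section{Governing equations}\label{sec:model}

Let $J=(0,T)$ and $\Qad=\{q\in L^2(J):0\le q\le q_{\max}\}$. The regularised problem of
\cite{chang14,krs} is
\[
\min_{q\in\Qad}\ \cJ(q)=\frac12\int_J\!\int_\Om w\,c^2+\frac{\alpha_0}2\int_Jq^2,
\]
subject to $c(0)=c_0$, to $\bu\cdot\bn=\nabla c\cdot\bn=0$ on $\partial\Om$, and to
\[
\alpha(c)\bu+\nabla p=\bs0,\quad \nabla\cdot\bu=rq,\quad
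\phi\,\partial_tc-\nabla\cdot(\cD(c)\nabla c)+b(c)\bu\cdot\nabla c=f(c)r_0q,
\]
where $r=r_0-r_1$ and $b=-f'$.

\begin{asmp}\label{a1}
The domain $\Om\subset\mathbb R^2$ is a convex polygon, and $r_i=|\Om_i|^{-1}\mathbf 1_{\Om_i}$ with
Lipschitz subdomains $\Om_0,\Om_1$. We have $w=w_0\mathbf 1_{(T_0,T)}$ with $0<T_0<T$, and
$w_0,\alpha_0,q_{\max}>0$. The functions $\alpha(\bs x,c)$, $\cD(\bs x,c)$, $f(c)$ and their
derivatives up to order three are bounded and continuous, and $\phi\in C^1(\bar\Om)$. Finally,
$\phi,\alpha,\cD$ are bounded below by a positive constant.
\end{asmp}

We write $\norm\cdot$ and $\norm\cdot_m$ for the norms of $L^2(\Om)$ and $H^m(\Om)$, and
$\norm\cdot_J$ for the norm of $L^2(J)$ or of $L^2(J;L^2(\Om))$. Pairs consisting of a state and a
costate are denoted by $\bv=(v,v^*)=(v_1,v_2)$. We also set
\[
Y=\{z\in H^2(\Om):\nabla z\cdot\bn=0\text{ on }\partial\Om\},\qquad
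\bV=\{\bpsi\in H^1(\Om)^2:\bpsi\cdot\bn=0\text{ on }\partial\Om\}.
\]
There is $s\in(2,4]$ such that, for $m\in\{2,s\}$, the homogeneous Dirichlet and Neumann problems
for the Laplacian on $\Om$ have $W^{2,m}$ solutions for $L^m$ data \cite[Chapter~4]{grisvard}.
For Lipschitz $v$, consider the Darcy problem
\begin{equation}\label{darcy}
\alpha(v)\bu+\nabla p=\bff,\qquad\nabla\cdot\bu=\varrho,\qquad\bu\cdot\bn=0,\qquad\int_\Om p=0 .
\end{equation}
Since $\operatorname{curl}(\alpha(v)\bu)=\operatorname{curl}\bff$, the Helmholtz decomposition of
$\bu$ gives, first for $m=2$ and then for $m=s$,
\begin{equation}\label{dreg}
\norm\bu_{W^{1,m}}+\norm p_{W^{2,m}}\le C(\norm\bff_{W^{1,m}}+\norm\varrho_{L^m}).
\end{equation}
We shall often use that functions in $W^{1,s}$ are bounded and are multipliers of $H^1$.

Let $(\bU,P)$ solve \eqref{darcy} with $(\bff,\varrho)=(\bs0,r)$, and let $(\bU^*,P^*)$ solve it
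with $(\bff,\varrho)=(-v^*b(v)\nabla v,0)$. Define
\begin{equation}\label{FG}
\begin{aligned}
F&=f(v)r_0-b(v)\bU\cdot\nabla v,&\quad
G&=b(v)\bU\cdot\nabla v^*-\alpha'(v)\bU^*\cdot\bU-r_1b(v)v^*,\\
N_1&=qF,&N_2&=qG-\cD'(v)\nabla v\cdot\nabla v^*+wv,
\end{aligned}
\end{equation}
and
\[
\Phi_i(\bv,q)=\nabla\cdot(\cD(v)\nabla v_i)+N_i,\qquad
g(\bv)=(f(v)r_0,v^*)-(r,P^*)=(F,v^*).
\]
The last equality follows from $(r,P^*)=-(\bU,\nabla P^*)$ and $(\alpha(v)\bU,\bU^*)=0$.
Let $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)=\operatorname{diag}(1,-1)$, and let $\Pad$ be
truncation to $[0,q_{\max}]$. The optimality system \cite[(2.4)--(2.6)]{krs} becomes
\begin{equation}\label{os}
\phi\Sigma\,\partial_t\bc=\Phi(\bc,q),\qquad c(0)=c_0,\quad c^*(T)=0,\qquad
q=\Pad(-g(\bc)/\alpha_0),
\end{equation}
with $(\bu,p)=q(\bU,P)$ and $(\bu^*,p^*)=(\bU^*,P^*)$ evaluated at $\bc$.

\begin{asmp}\label{a2}
The reference solution $(q,\bc)$ of \eqref{os} satisfies $c,c^*\in H^1(J;Y)$ and
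$\nabla c\in L^\infty(\Om\times J)^2$.
\end{asmp}

Like the stronger hypothesis in \cite{krs}, this entails a compatibility condition at $t=0$.
Put $\mu(t)=\cD(c(t))$ and $\cM_i=\nabla\cdot(\mu\nabla c_i)$. Then $\mu(t)$ is uniformly
Lipschitz in space, and $\partial_t\mu\in L^2(J;L^\infty)$.

\begin{lemma}\label{lem:reg}
We have $q\in H^1(J)$, $\cM_i\in H^1(J;L^2)$ and $\partial_tc_i\in L^\infty(J;H^1)$. On each of
$(0,T_0)$ and $(T_0,T)$, $\partial_t^2c_i$ is square integrable with values in $L^2$. All
$c_i(t)$ lie in a fixed ball $\cB$ of $Y\cap W^{2,s}$.
\end{lemma}
\begin{proof}
Subtracting the Darcy problems at two times and using \eqref{dreg} with $m=2$ shows that
$\bU,\bU^*\in H^1(J;H^1)$. The same holds for $\nabla c_i$. Since $H^1\subset L^4$, the functions
$F$, $G$, $\cD'(c)\nabla c\cdot\nabla c^*$ and $\cM_i$ belong to $H^1(J;L^2)$. Hence $g(\bc)$ and
$q$ belong to $H^1(J)$. By \eqref{os}, on each of the two intervals
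$\partial_tc_i\in H^1(L^2)\cap L^2(H^2)\subset C(H^1)$. Now \eqref{os} gives
$\Delta c_i\in L^\infty(J;L^s)$, and the last claim follows.
\end{proof}

At $(\bc(t),q(t))$, the derivative of $\Phi$ in the direction $(\by,\zeta)$ has the form
\[
\Phi'(t)(\by,\zeta)=(\cA y+\zeta F,\ \cA^*y^*+\cK y+\zeta G).
\]
The operators $\cA-\nabla\cdot(\mu\nabla\,\cdot)$, $\cA^*-\nabla\cdot(\mu\nabla\,\cdot)$ and $\cK$
are uniformly bounded from $H^1$ to $L^2$. Let $\dot\bU$ be the derivative of $\bU$ in the
direction $y$. Then $(v^*b\nabla v,\dot\bU)=(\alpha'y\bU,\bU^*)$, and integration by parts gives
$(F'y,v^*)=(y,G)$ and $(\cA y,z)=(y,\cA^*z)$ for $y,z\in Y$.

By the usual Galerkin estimate (test with the time derivative), the forward problem for
$\phi\partial_t-\cA$ and the backward problem for $-\phi\partial_t-\cA^*$, with zero initial or
final value and a right-hand side in $L^2(J;L^2)$, are well posed in
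$X=L^2(J;Y)\cap H^1(J;L^2)$. For $\zeta\in L^2(J)$ we can therefore define
$\by[\zeta]\in X^2$ and $\cH\zeta\in L^2(J)$ by
\begin{equation}\label{lin}
\begin{gathered}
\phi\Sigma\,\partial_t\by=\Phi'(t)(\by,\zeta),\qquad y(0)=y^*(T)=0,\\
\cH\zeta=g'(\bc)\by[\zeta]=(y,G)+(F,y^*).
\end{gathered}
\end{equation}
The operator $\cH$ is compact on $L^2(J)$, because $X$ embeds compactly in $L^2(J;L^2)$.
The gradient of $\cJ$ is $\alpha_0q+g(\bc)$, and its linearisation defines the Hessian
$\cJ''(q)(\zeta,\zeta)=\int_J(\alpha_0\zeta+\cH\zeta)\zeta$.

\begin{asmp}\label{a3}
$\cJ''(q)(\zeta,\zeta)>0$ for every nonzero $\zeta\in L^2(J)$ such that $\zeta\ge0$ where $q=0$,
$\zeta\le0$ where $q=q_{\max}$, and $\int_J(\alpha_0q+g(\bc))\zeta=0$.
\end{asmp}

The next consequence is proved by a standard argument; compare \cite{casas12}.

\begin{lemma}\label{lem:growth}
There is $\delta_0>0$ such that, whenever $q+\zeta\in\Qad$ and $\norm\zeta_J\le\delta_0$,
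\[
\int_J(\alpha_0q+g(\bc))\zeta+\cJ''(q)(\zeta,\zeta)\ge\delta_0\norm\zeta_J^2 .
\]
\end{lemma}
\begin{proof}
Otherwise there are feasible $\zeta_j\ne0$ with $\norm{\zeta_j}_J\le1/j$ for which
$\bar\zeta_j=\zeta_j/\norm{\zeta_j}_J$ satisfies
\[
\norm{\zeta_j}_J^{-1}\int_J(\alpha_0q+g(\bc))\bar\zeta_j+\alpha_0+\int_J\bar\zeta_j\cH\bar\zeta_j<1/j .
\]
The first term is nonnegative by \eqref{os}, and it is therefore bounded. Hence a weak limit
$\bar\zeta$ of a subsequence satisfies the three constraints in Assumption~\ref{a3}.
Compactness gives $\alpha_0+\int_J\bar\zeta\cH\bar\zeta\le0$. Thus $\bar\zeta\neq0$ and, since
$\norm{\bar\zeta}_J\le1$, also $\cJ''(q)(\bar\zeta,\bar\zeta)\le0$. This is a contradiction.
\end{proof}

\section{Discrete formulation}\label{sec:fve}

\paragraph{Spatial discretisation.}
We use a shape-regular, quasi-uniform family of triangulations, with interior edges $\cE_h$.
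Let $M_h$ be the space of discontinuous piecewise linear functions and $W_h$ the space of
piecewise constants with zero mean. Let $U_h$ be the lowest-order Raviart--Thomas space with zero
normal trace, and $Z_h$ its divergence-free subspace. We denote by $\pi_h$ the elementwise mean,
by $I_h$ the continuous Lagrange interpolant, and by $\nabla_h$ the elementwise gradient.
The symbols $\jump\cdot$ and $\avg\cdot$ denote the usual normal jump and average. On boundary
edges, $\jump\bpsi=\bpsi\cdot\bn$ and $\avg z=z$.

The barycentre splits each triangle $K$ into three dual cells $K^*$, one for each edge. On $K^*$,
the function $\eta_hz$ is the mean of $z|_K$ over that edge. Applying $\eta_h$ componentwise gives
the operator $\gamma_h$ of \cite{chou98}. For $z\in M_h$, the function $z-\eta_hz$ has zero mean
on $K$ and on each edge of $K$. Direct computation gives, for $z\in M_h$ and $\bchi\in U_h$,
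\begin{equation}\label{eta}
\begin{gathered}
|z-\eta_hz|\le h|\nabla_hz|,\qquad|\bchi-\gamma_h\bchi|\le h|\nabla\cdot\bchi|,\qquad
\norm{\eta_hz}=\norm z,\\
(z,\eta_hz)_K=\tfrac23\norm z_K^2+\tfrac13\norm{\pi_hz}_K^2 .
\end{gathered}
\end{equation}
In particular, $(\phi z,\eta_hz)\ge C^{-1}\norm z^2$ for small $h$.

For a coefficient $\nu$, set
\begin{multline*}
B_h(\nu;v,z)=-\sum_K\sum_{K^*\subset K}\int_{\partial K^*\setminus\partial K}\nu\nabla v\cdot\bn\,\eta_hz\\
-\sum_{e\in\cE_h}\int_e\big(\jump{\eta_hz}\cdot\avg{\nu\nabla v}+\jump{\eta_hv}\cdot\avg{\nu\nabla z}\big).
\end{multline*}
Let $(v,z)_\cE=\sum_{e\in\cE_h}h_e^{-1}\int_e\jump v\cdot\jump z$, with seminorm $|\cdot|_\cE$.
The DFVE form of \cite{krs} is $A_h(\psi;v,z)=B_h(\cD(\psi);v,z)+\xi(v,z)_\cE$. Only interior edges
enter, as the no-flux condition requires. We allow two discrete gradients:
\[
\nabla^0=\nabla_h,\qquad\nabla^1v|_K=\frac1{|K|}\int_{\partial K}\avg v\,\bn .
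\]

Fix $\vs\in\{0,1\}$. For $\bv_h\in M_h^2$, the discrete Darcy problem is to find
$(\bu_h,p_h)\in U_h\times W_h$ with
\begin{equation}\label{darcyh}
(\alpha(v_h)\bu_h-\bff_h,\gamma_h\bchi)=(p_h,\nabla\cdot\bchi)\quad\forall\bchi\in U_h,\qquad
\nabla\cdot\bu_h=\pi_h\varrho .
\end{equation}
It is uniquely solvable, because $\gamma_h$ is the identity on $Z_h$ and $\nabla\cdot U_h=W_h$.
The data $(\bff_h,\varrho)=(\bs0,r)$ define $(\bU_h,P_h)$, and the data
$(-v_h^*b(v_h)\nabla^\vs v_h,0)$ define $(\bU_h^*,P_h^*)$. Replacing $\bv,\nabla,\bU,\bU^*$ in
\eqref{FG} by $\bv_h,\nabla^\vs,\bU_h,\bU_h^*$ defines $F_h,G_h,N_{h,i}$. Finally, put
\begin{align*}
\langle\Phi_{h,i}(\bv_h,q),z\rangle&=-A_h(v_h;v_{h,i},z)+(N_{h,i},\eta_hz),\\
g_h(\bv_h)&=(f(v_h)r_0,v_h^*)-(r,P_h^*).
\end{align*}
For $\vs=0$ these are the spatial operators in \cite[(3.9)--(3.15)]{krs}.

\paragraph{Temporal discretisation.}
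Let $J_n=(t_{n-1},t_n)$ form a quasi-uniform partition of $J$, with midpoints $\bar t_n$, maximal
step $\dt$, and $T_0$ among its nodes. We write $\Pi$ for averaging over each $J_n$, and $I$ for
piecewise linear interpolation in time. Fix $k\in\{1,2\}$ and put $\vartheta=1/k$. The
\emph{stage values} $\hat\bv$ of a pair $\bv$ are defined on $J_n$ by
\[
\hat v=\vartheta v(t_n)+(1-\vartheta)v(t_{n-1}),\qquad
\hat v^*=\vartheta v^*(t_{n-1})+(1-\vartheta)v^*(t_n).
\]
For each $n$, choose an adjacent interval $J_{n'}$ on the same side of $T_0$. If $\psi$ takes the
constant value $\psi^n$ on each $J_n$, let
\[
\cR\psi(t)=\psi^n+(k-1)\frac{t-\bar t_n}{\bar t_{n'}-\bar t_n}(\psi^{n'}-\psi^n),\qquad t\in J_n .
\]
The scheme seeks $q_h\in\Qad$ and a pair $\bc_h$, continuous and piecewise linear in time with
values in $M_h^2$, such that $c_h(0)=I_hc_0$, $c_h^*(T)=0$ and
\begin{gather}
\Sigma_i(\phi\,\partial_tc_{h,i},\eta_hz)=\langle\Phi_{h,i}(\hat\bc_h,\Pi q_h),z\rangle
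\qquad\forall z\in M_h,\ i=1,2,\label{s1}\\
q_h=\Pad\big(-\cR g_h(\hat\bc_h)/\alpha_0\big).\label{s2}
\end{gather}
The flow variables are $(\bu_h,p_h)=\Pi q_h\,(\bU_h,P_h)$ and $(\bu_h^*,p_h^*)=(\bU_h^*,P_h^*)$,
evaluated at $\hat\bc_h$. In the arXiv version of \cite{krs}, the velocity is lagged and the
costate diffusion is taken at the level already known in the backward sweep, which makes that
step explicit. In \eqref{s1} both equations are implicit.

From now on, $h+\dt$ is sufficiently small and $\xi\ge\xi_0\ge1$, with $\xi_0$ as in
Lemma~\ref{lem:ell}. Constants and smallness thresholds depend on the data, the reference solution
and the regularity of the meshes, but not on $h$, $\dt$ or $\xi$.

\paragraph{Broken norms and properties of the forms.}
For piecewise smooth $v$ and for $v_h\in M_h$, define (componentwise for vectors)
\begin{align*}
\norm v_{1,h}^2&=\norm v^2+\norm{\nabla_hv}^2+|v|_\cE^2,\\
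\sD v|_K&=|v|+|\nabla v|+h^{-1}\max_{e\in\cE_h,\,e\subset\partial K}\norm{\jump v}_{L^\infty(e)},\\
\norm{v_h}_{2,h}&=\norm{v_h}+\norm{\nabla_hv_h}_{1,h}+h^{-1}|v_h|_\cE
+h^{-1/2}\norm{\nabla_hv_h\cdot\bn}_{L^2(\partial\Om)}.
\end{align*}
The norms $\norm{\sD v}$ and $\norm v_{1,h}$ are equivalent on $M_h+H^2$. The following
inequalities are of a familiar type \cite{karakashian03,buffa09}.

\begin{lemma}\label{lem:broken}
For every piecewise $H^1$ function $v$ there is $\mathcal Ov\in H^1$ such that
\begin{equation}\label{osw}
\norm{\mathcal Ov}\le C\norm v,\qquad\norm{\mathcal Ov}_1+h^{-1}\norm{v-\mathcal Ov}\le C\norm v_{1,h}.
\end{equation}
Moreover, for piecewise $W^{1,4}$ functions $\nu$, for $v_h\in M_h$ and for $z\in Y$,
\begin{gather}
\norm v_{L^4}^2\le C\norm v\norm v_{1,h},\qquad\norm\nu_{L^\infty}\le C\norm{\sD\nu}_{L^4},\label{lady}\\
\norm{\sD v_h}_{L^4}^2\le C\norm{v_h}_{1,h}\norm{v_h}_{2,h},\qquad
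\norm{\nu v_h}_{1,h}\le C\norm{\sD\nu}_{L^4}\norm{v_h}_{1,h},\label{lady2}\\
\norm{v_h}_{2,h}\le C(\norm z_2+h^{-1}\norm{v_h-z}_{1,h}).\label{h2}
\end{gather}
\end{lemma}
\begin{proof}
Let $\mathcal Ov$ be continuous and piecewise linear, with vertex values obtained by averaging the
adjacent values of $\pi_hv$. Local Poincar\'e and trace inequalities give \eqref{osw}, and also
$\norm{\mathcal Ov}_{W^{1,4}}+h^{-1}\norm{v-\mathcal Ov}_{L^4}\le C\norm{\sD v}_{L^4}$. To obtain
\eqref{lady}, apply the Ladyzhenskaya and Morrey inequalities to $\mathcal Ov$ on $\Om$, and their
scaled versions to $v-\mathcal Ov$ on each triangle. The first bound in \eqref{lady2} follows from
\eqref{lady} for $v_h$ and $\nabla_hv_h$, and from an inverse inequality for the jump part of
$\sD v_h$. The second follows from the product rule for gradients and jumps, and \eqref{lady}.
Trace inequalities give \eqref{h2}, since $z$ and $\nabla z$ have no jumps and $\nabla z\cdot\bn=0$.
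\end{proof}

The divergence theorem on each dual cell gives
\begin{multline}\label{B1}
B_h(\nu;v,z)=-(\nabla_h\cdot(\nu\nabla_hv),\eta_hz)+\sum_{\text{all }e}\int_e\jump{\nu\nabla v}\avg{\eta_hz}\\
-\sum_{e\in\cE_h}\int_e\jump{\eta_hv}\cdot\avg{\nu\nabla z}.
\end{multline}
Only the first term remains if $v\in Y$ and $\nu$ is Lipschitz. For $z,v_h\in M_h$ and
$v\in M_h+H^2$, trace and inverse inequalities yield
\begin{align}
|B_h(\nu;v,z)|&\le C\norm\nu_{L^\infty}(\norm v_{1,h}+h\norm{\nabla_h^2v})\norm z_{1,h},\label{B0}\\
|B_h(\nu;v_h,z)|&\le C\big(\norm\nu_{L^\infty}\norm{v_h}_{2,h}+\norm{\sD\nu\,\nabla_hv_h}\big)\norm z.\label{B3}
\end{align}
For \eqref{B0} we use the definition of $B_h$, noting that $\eta_hz$ jumps by at most
$h|\nabla z|$ inside a triangle. For \eqref{B3} we use \eqref{B1} and the product rule for jumps.
Let
\[
a(\nu;v,z)=B_h(\nu;v,z)+\xi(v,z)_\cE+(v,z).
\]

\begin{lemma}\label{lem:ell}
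There is $\xi_0$ such that the following holds for $\xi\ge\xi_0$ and $\mu=\mu(t)$. On $M_h$, the
form $a(\pi_h\mu;\cdot,\cdot)$ is symmetric, and both $a(\pi_h\mu;z,z)$ and $a(\mu;z,z)$ are
equivalent to $\norm z_{1,h}^2+\xi|z|_\cE^2$. Furthermore, for $v_h\in M_h$ and $v\in H^2$:
\begin{enumerate}
\item[(i)] if $|a(\mu;v_h-v,z)|\le hL\norm z_{1,h}$ for all $z\in M_h$, then
$\norm{v_h-v}_{1,h}+\xi|v_h|_\cE\le Ch(L+\norm v_2)$;
\item[(ii)] if $|a(\mu;v_h,z)|\le L\norm z$ for all $z\in M_h$, then
$\norm{v_h}_{2,h}+\xi h^{-1}|v_h|_\cE\le CL$.
\end{enumerate}
\end{lemma}
\begin{proof}
For piecewise constant $\nu$ and $v,z\in M_h$, the first sum in $B_h$ equals
$(\nu\nabla_hv,\nabla_hz)$. This gives symmetry, and coercivity for large $\xi$. By \eqref{B0},
\begin{equation}\label{asym}
|a(\mu;v,z)-a(\pi_h\mu;v,z)|\le Ch\norm v_{1,h}\norm z_{1,h}\le C\norm v_{1,h}\norm z,
\end{equation}
so $a(\mu;\cdot,\cdot)$ is coercive too.

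In (i), test with $v_h-I_hv$ and use \eqref{B0}. Since $v-I_hv$ has no jumps, this bounds
$\norm{v_h-v}_{1,h}$ independently of $\xi$. Next let $z$ be $v_h$ minus the continuous function
obtained by averaging its vertex values. Then $(v_h-v,z)_\cE=|v_h|_\cE^2$ and
$\norm z_{1,h}\le C|v_h|_\cE$ \cite{karakashian03}. Testing with $z$ bounds $\xi|v_h|_\cE$.

In (ii), write $a(\mu;v_h,z)=(\psi,z)$ with $\psi\in M_h$ and $\norm\psi\le L$. Let $v\in Y$ solve
$-\nabla\cdot(\mu\nabla v)+v=\psi$, so that $\norm v_2\le CL$. By \eqref{B1},
$a(\mu;v_h-v,z)=(\psi-v,z-\eta_hz)$. Now apply (i) and \eqref{h2}.
\end{proof}

The wells need not be unions of triangles. The triangles meeting
$\partial\Om_0\cup\partial\Om_1$ form a strip $S_h$ of width $O(h)$, and the trace theorem gives
$\norm\psi_{L^1(S_h)}\le Ch\norm\psi_1$. For $z\in H^2$, $\psi\in H^1$ and Lipschitz $\beta$, it
follows that
\begin{equation}\label{quad}
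\begin{gathered}
\norm{z-\eta_hI_hz}\le C(h\norm z_1+h^2\norm z_2),\qquad|(r-\pi_hr,z)|\le Ch^2\norm z_2,\\
|(\psi+r_i\beta,z-\eta_hI_hz)|\le Ch^2(\norm\psi_1+\norm\beta_{W^{1,\infty}})\norm z_2 .
\end{gathered}
\end{equation}
For the second bound, subtract $\pi_hz$ from $z$ and note that $r-\pi_hr$ vanishes outside $S_h$.
For the third, replace $z$ by $I_hz$ and subtract the elementwise mean from the first factor.
The function $r_i\beta-\pi_h(r_i\beta)$ is $O(h)$ outside $S_h$ and $O(1)$ on $S_h$, while
$\norm{\nabla I_hz}_{L^1(S_h)}\le Ch\norm z_2$.

\section{Error estimates}\label{sec:error}

Assumptions~\ref{a1} and \ref{a2} are in force throughout this section. We first study consistency
at a fixed time, then the intermediate system in which the control is prescribed, and finally the
full scheme.

\paragraph{Consistency at a fixed time.}
Let $\bv\in\cB^2$, $\bv_h\in M_h^2$ and $\beps=\bv_h-\bv$, and suppose that
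$\norm{\sD\beps}_{L^4}\le1$. Put
\[
E=h+\norm\beps_{1,h},\qquad E_0=(1-\vs)|\bv_h|_\cE\le E .
\]
Then $E$, $\norm{\bv_h}_{L^\infty}$ and $\norm{\sD\bv_h}_{L^4}$ are bounded, and
$\norm\beps_{L^4}\le CE$. For any $C^2$ function $\beta(\bs x,\bv)$, the chain rule gives
$\sD(\beta(\bv_h)-\beta(\bv))\le C\,\sD\beps$ pointwise.

We call $\nabla v,\nabla v^*,\bU,\bU^*$ the \emph{fields} of $\bv$. They are bounded in $W^{1,s}$
and belong to $\bV$. For a field $\ba$, we denote by $\ba_h$ its discrete counterpart among
$\nabla^\vs v_h,\nabla^\vs v_h^*,\bU_h,\bU_h^*$, and by $\ba'$ its derivative with respect to $\bv$.

\begin{lemma}\label{lem:fields}
For every field $\ba$, the derivative $\ba'$ extends to a bounded map from $L^2$ to $\bV'$, and
\begin{gather}
\norm{\ba_h-\ba}+\norm{P_h-P}+\norm{P_h^*-P^*}\le CE,\label{f1}\\
|(\ba_h-\ba,\bpsi)-\langle\ba'\beps,\bpsi\rangle|\le C(E^2+E_0)\norm\bpsi_1\qquad\forall\bpsi\in\bV.\label{f2}
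\end{gather}
There is $\delta_1>0$ such that $\norm{\sD\beps}_{L^4}\le\delta_1$ implies
\begin{equation}\label{f3}
\norm{\ba_h-\ba}_{L^4}^2\le CE(1+\norm{\bv_h}_{2,h}).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Gradients.} For any $\bpsi\in L^2(\Om)^2$,
\[
(\nabla_hv_h-\nabla^1v_h,\bpsi)=\sum_{e\in\cE_h}\int_e\jump{v_h}\cdot\avg{\pi_h\bpsi}.
\]
Thus $\norm{\nabla_hv_h-\nabla^1v_h}\le C|v_h|_\cE$. This gives \eqref{f1}, and also
$\norm{\nabla^\vs v_h}_{1,h}\le C\norm{v_h}_{2,h}$. Then \eqref{f3} follows from \eqref{lady}.
For $\bpsi\in\bV$, integration by parts gives
\[
(\nabla^\vs v_h-\nabla v,\bpsi)+(\eps,\nabla\cdot\bpsi)
=\sum_{e\in\cE_h}\int_e\jump{v_h}\cdot\big(\bpsi-\vs\avg{\pi_h\bpsi}\big).
\]
The right-hand side is at most $C(h+1-\vs)|v_h|_\cE\norm\bpsi_1$, which proves \eqref{f2}.
The same applies to $v^*$.

\emph{Velocities.} Let $(\bu,p)$ and $(\bu_h,p_h)$ solve \eqref{darcy} and \eqref{darcyh}, with
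either set of data, and write $\alpha=\alpha(v)$, $\alpha_h=\alpha(v_h)$. By the first part,
$\norm{\bff_h-\bff}\le CE$. We have
\begin{equation}\label{orth}
(\alpha_h\bu_h-\bff_h,\bchi_h)=0=(\alpha\bu-\bff,\bchi_h)\qquad\forall\bchi_h\in Z_h .
\end{equation}
The difference between $\bu_h$ and the Raviart--Thomas interpolant of $\bu$ lies in $Z_h$. Testing
with it gives
\begin{equation}\label{cea}
\norm{\bu_h-\bu}\le C\big(h\norm\bu_1+\norm{\bff_h-\bff}+\norm{(\alpha_h-\alpha)\bu}\big)\le CE .
\end{equation}
Hence $\norm{\alpha_h\bu_h-\bff_h+\nabla p}\le CE$. The pressure bound follows from \eqref{eta},
the inf-sup condition, and the identity
\[
(p_h-\pi_hp,\nabla\cdot\bchi)=(\alpha_h\bu_h-\bff_h+\nabla p,\gamma_h\bchi)+(\nabla p,\bchi-\gamma_h\bchi),
\qquad\bchi\in U_h .
\]

For \eqref{f2}, use \eqref{dreg} to write $\bpsi=\alpha\bchi+\nabla\varphi$ with $\bchi\in\bV$,
$\nabla\cdot\bchi=0$ and $\norm\bchi_1+\norm\varphi_2\le C\norm\bpsi_1$. The Raviart--Thomas
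interpolant $\bchi_h\in Z_h$ satisfies
$h^{-1}\norm{\bchi-\bchi_h}+\norm{\bchi_h}_{L^4}\le C\norm\bpsi_1$. By \eqref{orth},
\[
(\bu_h-\bu,\bpsi)=(\varrho-\pi_h\varrho,\varphi)+(\alpha(\bu_h-\bu),\bchi-\bchi_h)
+(\bff_h-\bff-(\alpha_h-\alpha)\bu_h,\bchi_h).
\]
The first two terms are $O(E^2)\norm\bpsi_1$, by \eqref{quad} and \eqref{cea}. Up to remainders
of size $CE^2$ in $L^{4/3}$, we have $(\alpha_h-\alpha)\bu_h=\alpha'\eps\bu$ and, for the costate
data,
\[
\bff_h-\bff=-(b\eps^*+v^*b'\eps)\nabla v-v^*b\,(\nabla^\vs v_h-\nabla v).
\]
These expressions are $O(E)$ in $L^2$, so $\bchi_h$ may be replaced by $\bchi$. To the last one we
apply \eqref{f2} for the gradient, with the test field $v^*b\bchi\in\bV$. What remains is
\[
-(\alpha'\eps\bu,\bchi)-((b\eps^*+v^*b'\eps)\nabla v,\bchi)+(\eps,\nabla\cdot(v^*b\bchi)),
\]
where only the first term occurs for the state data. This is $\langle\ba'\beps,\bpsi\rangle$,
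and it is bounded by $C\norm\beps\norm\bpsi_1$.

For \eqref{f3}, put $\bk=\bff_h+(\alpha-\alpha_h)\bu_h$. Then $\bu_h$ is the discrete velocity for
the Lipschitz coefficient $\alpha$ and the data $(\bk,\varrho)$. Let $\bu_1$ solve \eqref{darcy}
with data $(\mathcal O\bk,\varrho)$. By \eqref{dreg}, \eqref{osw} and the first inequality in
\eqref{cea},
\[
\norm{\bu_1}_1+h^{-1}\norm{\bu_h-\bu_1}\le C(1+\norm\bk_{1,h}).
\]
An inverse inequality for $\bu_h-\pi_h\bu_1$, followed by \eqref{lady2}, gives
\[
\norm{\bu_h}_{1,h}\le C(1+\norm\bk_{1,h})\le C(1+\norm{\bv_h}_{2,h})+C\delta_1\norm{\bu_h}_{1,h}.
\]
For small $\delta_1$ the last term is absorbed, and \eqref{lady} yields \eqref{f3}.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $q_1,q_2\in[0,q_{\max}]$ and $z\in Y$. The derivatives of $\Phi$ at $(\bv,q_1)$ and of $g$ at
$\bv$ extend to $\by\in L^2(\Om)^2$, with $|g'(\bv)\by|\le C\norm\by$ and
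\begin{equation}\label{princ}
|\langle\Phi_i'(\by,\zeta),z\rangle-(y_i,\nabla\cdot(\cD(v)\nabla z))|\le C(\norm\by+|\zeta|)\norm z_1 .
\end{equation}
Moreover,
\begin{gather}
\begin{split}
|\langle\Phi_{h,i}(\bv_h,q_2),I_hz\rangle-(\Phi_i(\bv,q_1),z)&-\langle\Phi_i'(\beps,q_2-q_1),z\rangle|\\
&\le CE(E+|q_2-q_1|)\norm z_2+CE_0\norm z_1,
\end{split}\label{exp}\\
|g_h(\bv_h)-g(\bv)-g'(\bv)\beps|\le C(E^2+E_0).\label{expg}
\end{gather}
\end{lemma}
\begin{proof}
Let $z_h=I_hz$. It has no jumps, so the penalty term vanishes. Also
\[
\norm{z_h}_{L^\infty}+\norm{\nabla z_h}_{L^4}+h\norm{\nabla z_h}_{L^\infty}\le C\norm z_2 .
\]

\emph{Diffusion.} Write $\mu=\cD(v)$ in this proof. Let $\psi\in\{v,v_h\}$, $\mu_h=\cD(\psi)$ and
$\nu=\mu_h-\mu$, and let $(\omega,\omega_h)=(v_i,v_{h,i})$. We claim that
\begin{multline}\label{diff}
-B_h(\mu_h;\omega_h,z_h)=(\nabla\cdot(\mu\nabla\omega),z)+(\eps_i,\nabla\cdot(\mu\nabla z))\\
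-(\cD'(v)(\psi-v)\nabla\omega,\nabla z)+O(E^2)\norm z_2 .
\end{multline}
We use $\norm\nu_{L^4}+\norm{\nabla_h\nu}\le CE$ and
$h\norm{\nabla_h\omega_h}_{L^\infty}\le CE$. The latter holds because $\nabla\omega$ is bounded and
$\nabla_h\omega_h$ is piecewise constant. By \eqref{B1} and integration by parts,
$B_h(\mu_h;\omega_h,z_h)=T_1+T_2-T_3-T_4$, where
\begin{align*}
T_1&=(\mu_h\nabla_h\omega_h,\nabla z_h),&T_2&=(\nabla_h\mu_h\cdot\nabla_h\omega_h,z_h-\eta_hz_h),\\
T_3&=\sum_{\text{all }e}\int_e\jump{\mu_h\nabla\omega_h}(z_h-\eta_hz_h),&
T_4&=\sum_{e\in\cE_h}\int_e\jump{\eta_h\omega_h}\cdot\avg{\mu_h\nabla z_h}.
\end{align*}

In $T_2$, the first factor is
$\nabla\mu\cdot\nabla\omega+\nabla\mu\cdot\nabla_h\eps_i+\nabla_h\nu\cdot\nabla_h\omega_h$, and
$\nabla\mu\cdot\nabla\omega$ is bounded in $H^1$. Since $z_h-\eta_hz_h$ has zero mean on triangles,
\[
|T_2|\le C\big(h^2+hE+Eh\norm{\nabla_h\omega_h}_{L^\infty}\big)\norm z_2\le CE^2\norm z_2 .
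\]

In $T_3$, split $\mu_h=\mu+\nu$. As $z_h-\eta_hz_h$ has zero mean on edges, we may subtract from
$\mu$ its mean on the edge, and from $\nu|_K$ its mean on $K$. Since $\jump{\nabla\omega}=0$ on all
edges, we have $h\sum_e\norm{\jump{\nabla\omega_h}}_{L^2(e)}^2\le CE^2$. Therefore
\[
|T_3|\le C\big(hE+h\norm{\nabla_h\omega_h}_{L^\infty}\norm{\nabla_h\nu}\big)\norm{\nabla z_h}\le CE^2\norm z_2 .
\]

The contribution of $\nu$ to $T_4$ is at most
$C|\omega_h|_\cE(\norm{\nu\nabla z_h}+h\norm{\nabla_h\nu}\norm{\nabla z_h}_{L^\infty})\le CE^2\norm z_2$.
In the contribution of $\mu$, replace $\mu\nabla z_h$ by $\pi_h(\mu\nabla z)$, drop $\eta_h$, and
then replace $\pi_h(\mu\nabla z)$ by $\mu\nabla z$. Each replacement costs $ChE\norm z_2$. Thus
\[
T_4=\sum_{e\in\cE_h}\int_e\jump{\eps_i}\cdot\mu\nabla z+O(E^2)\norm z_2 .
\]

In $T_1$, we have
$\mu_h\nabla_h\omega_h=\mu\nabla\omega+\mu\nabla_h\eps_i+\cD'(v)(\psi-v)\nabla\omega$ up to $CE^2$
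in $L^{4/3}$. The first summand gives
$-(\nabla\cdot(\mu\nabla\omega),z)+O(h^2)\norm z_2$. In the other two we replace $z_h$ by $z$, at
the cost $ChE\norm z_2$. Integrating $(\mu\nabla_h\eps_i,\nabla z)$ by parts produces an edge term
that cancels $T_4$. This proves \eqref{diff}.

\emph{Lower-order terms.} Apart from a factor $q$ or $w$, each term in \eqref{FG} has the form
$\beta\,\ba\cdot\bb$, $r_j\beta$ or $\beta$, with fields $\ba,\bb$ and a $C^2$ function
$\beta=\beta(\bs x,\bv)$. Put $\beta_h=\beta(\bs x,\bv_h)$. By \eqref{f1},
$\beta_h\ba_h\cdot\bb_h=\beta\,\ba\cdot\bb+L$ up to $CE^2$ in $L^1$, where
\[
L=(\beta'\beps)\,\ba\cdot\bb+\beta(\ba_h-\ba)\cdot\bb+\beta\,\ba\cdot(\bb_h-\bb),\qquad\norm L\le CE .
\]
Since $\beta\,\ba\cdot\bb$ is bounded in $H^1$, \eqref{quad} gives
\[
(\beta_h\ba_h\cdot\bb_h,\eta_hz_h)=(\beta\,\ba\cdot\bb+L,z)+O(E^2)\norm z_2 .
\]
Now apply \eqref{f2} with the test fields $\beta z\bb$ and $\beta z\ba$, which lie in $\bV$ with
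norm at most $C\norm z_1$. This turns $(L,z)$ into the derivative of $(\beta\,\ba\cdot\bb,z)$ in the
direction $\beps$, with an error $C(E^2+E_0)\norm z_1$. That derivative is bounded by
$C\norm\beps\norm z_1$. The terms $r_j\beta$ and $\beta$ need only Taylor's formula and
\eqref{quad}. The dependence on the control is affine, and it adds the remainder
$CE|q_2-q_1|\norm z_1$. This proves \eqref{princ} and \eqref{exp}.

\emph{The gradient of the cost.} Test the costate problem \eqref{darcyh} with $\bU_h$, and the
state problem with $\bU_h^*\in Z_h$. With the costate datum $\bff_h$, this gives
\[
g_h(\bv_h)=(F_h,v_h^*)+(\alpha(v_h)\bU_h^*-\bff_h,\ \bU_h-\gamma_h\bU_h).
\]
In the last term, the first factor is $-\nabla P^*$ up to $CE$ in $L^2$, and $P^*$ is bounded in
$H^2$. The second factor is $O(h)$ and has zero mean on each triangle. So this term is $O(hE)$.
The term $(F_h,v_h^*)$ is a sum of lower-order terms of the kind just treated, with $z=1$.
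This gives \eqref{expg} and the bound for $g'$.
\end{proof}

The lemma contains a Taylor formula for $\Phi$. Let $\bv,\bar\bv\in\cB^2$ with
$\norm{\sD(\bar\bv-\bv)}_{L^4}\le1/2$. Apply \eqref{exp} to $\bv_h=I_h\bar\bv$ twice, with the
base points $(\bv,q_1)$ and $(\bar\bv,q_2)$. Subtracting and letting $h\to0$ gives
\begin{multline}\label{taylor}
\norm{\Phi(\bar\bv,q_2)-\Phi(\bv,q_1)-\Phi'(\bv,q_1)(\bar\bv-\bv,q_2-q_1)}_{Y'}\\
\le C\norm{\bar\bv-\bv}_1\big(\norm{\bar\bv-\bv}_1+|q_2-q_1|\big).
\end{multline}

\paragraph{The intermediate system.}
Define the Ritz projection $\tilde\bc(t)\in M_h^2$ by $a(\mu(t);\tilde c_i-c_i,z)=0$ for all
$z\in M_h$.

\begin{lemma}\label{lem:ritz}
We have $\norm{\partial_t(\tilde\bc-\bc)}_J\le Ch$ and, uniformly in $t$,
\begin{gather*}
\norm{\tilde\bc-\bc}_{1,h}+\norm{\tilde\bc-\bc}_{L^\infty}+\xi|\tilde\bc|_\cE\le Ch,\\
\norm{\sD\tilde\bc}_{L^\infty}+\norm{\tilde\bc}_{2,h}\le C,\qquad\norm{\sD(\tilde\bc-\bc)}_{L^4}\le Ch^{1/2}.
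\end{gather*}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:ell}(i) bounds $\norm{\tilde\bc-\bc}_{1,h}$ and $\xi|\tilde\bc|_\cE$. The second line
follows from an inverse inequality for $\tilde\bc-I_h\bc$, from \eqref{h2} and from H\"older's
inequality. Let $\omega=\tilde c_i-c_i$. Differentiation gives
$a(\mu;\partial_t\omega,z)=-B_h(\partial_t\mu;\omega,z)$. Hence \eqref{B0} and
Lemma~\ref{lem:ell}(i) yield
$\norm{\partial_t\omega}\le Ch(\norm{\partial_t\mu}_{L^\infty}+\norm{\partial_tc_i}_2)$.

For the maximum norm, let $z\in Y$ solve $-\nabla\cdot(\mu\nabla z)+z=\omega$. Use \eqref{B1} and
\eqref{diff}, with $\psi=v=c(t)$, in the relation $a(\mu;\omega,I_hz)=0$. We obtain
\[
\norm\omega^2=(\cM_i,z-\eta_hI_hz)+O(h^2)\norm z_2 .
\]
By Lemma~\ref{lem:reg}, $\cM_i=\Sigma_i\phi\partial_tc_i-N_i$ is the sum of a function bounded in
$H^1$ and of Lipschitz multiples of $r_0,r_1$. So \eqref{quad} gives $\norm\omega\le Ch^2$. An
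inverse inequality for $\tilde c_i-I_hc_i$ now gives $\norm\omega_{L^\infty}\le Ch$.
\end{proof}

Let $\bc^\circ$ denote the stage values of $\tilde\bc$, and fix $\tilde q\in\Qad$. Given $\bTh$,
piecewise constant in time with values in $M_h^2$, put $\bv_h=\bc^\circ+\bTh$ and, on $J_n$,
\[
\ell_i(z)=a(\mu(\bar t_n);\Theta_i,z)+\langle\Phi_{h,i}(\bv_h,\Pi\tilde q),z\rangle
-\Sigma_i(\phi\,\Pi\partial_t\tilde c_i,\eta_hz).
\]
Let $\bth$, continuous and piecewise linear in time, be the unique solution of the linear problem
\begin{equation}\label{aux}
\begin{gathered}
\Sigma_i(\phi\,\partial_t\theta_i,\eta_hz)+a(\mu(\bar t_n);\hat\theta_i,z)=\ell_i(z)\qquad\forall z\in M_h,\\
\theta(0)=I_hc_0-\tilde c(0),\qquad\theta^*(T)=0 .
\end{gathered}
\end{equation}
The relation $\bTh=\hat\bth$ says exactly that $\bc_h=I\tilde\bc+\bth$ solves \eqref{s1} with the
control $\tilde q$. We measure $\bth$ by
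\[
\nnorm\bth^2=\sup_t\norm\bth_{1,h}^2+\int_J\big(\norm{\partial_t\bth}^2+\norm{\hat\bth}_{2,h}^2
+\xi^2h^{-2}|\hat\bth|_\cE^2\big),
\]
and we put $\rho=\norm{\tilde q-q}_J$ and $\sigma=h+\dt+\rho$.

\begin{theorem}\label{thm:first}
There is $\delta_2\in(0,1/4]$ with the following property. If $\bTh=\kappa\hat\bth$ for some
$\kappa\in(0,1]$, and $\sup_t\norm{\sD\bTh}_{L^4}\le\delta_2$, then $\nnorm\bth\le C\sigma$.
\end{theorem}
\begin{proof}
\emph{A linear estimate.} Let $\norm{\ell_i}$ be the norm of $\ell_i$ on $(M_h,\norm\cdot)$, and
let $|z|_{(n)}^2=a(\pi_h\mu(\bar t_n);z,z)$. Test the state equation in \eqref{aux} with
$\partial_t\theta$. By \eqref{eta}, \eqref{asym} and $\vartheta\ge1/2$,
\[
|\theta(t_n)|_{(n)}^2-|\theta(t_{n-1})|_{(n)}^2+C^{-1}\int_{J_n}\norm{\partial_t\theta}^2
\le C\int_{J_n}\big(\norm{\ell_1}^2+\norm{\hat\theta}_{1,h}^2\big).
\]
By \eqref{B0}, $|z|_{(n)}^2\le\big(1+C\int_{\bar t_{n-1}}^{\bar t_n}\norm{\partial_t\mu}_{L^\infty}\big)|z|_{(n-1)}^2$,
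and Lemma~\ref{lem:ritz} gives $|\theta(0)|_{(1)}\le Ch$. The discrete Gronwall lemma and
Lemma~\ref{lem:ell}(ii) yield, for every $n$,
\begin{equation}\label{maxreg}
\sup_{t\le t_n}\norm\theta_{1,h}^2+\int_0^{t_n}\big(\norm{\partial_t\theta}^2+\norm{\hat\theta}_{2,h}^2
+\xi^2h^{-2}|\hat\theta|_\cE^2\big)\le Ch^2+C\int_0^{t_n}\norm{\ell_1}^2 .
\end{equation}
Reversing time gives the same estimate for $\theta^*$ and $\ell_2$ on $(t_n,T)$.

\emph{The right-hand side.} Let $\vartheta_j$, $j\in\{n-1,n\}$, be the weights defining the stage
value of the $i$th component on $J_n$. The definition of $\tilde\bc$ and \eqref{B1} give
\begin{align*}
\ell_i(z)={}&(N_{h,i}+\hat\cM_i-\Sigma_i\phi\,\Pi\partial_t\tilde c_i,\eta_hz)+(v_{h,i}-\hat c_i,z)\\
&-B_h(\cD(v_h)-\mu(\bar t_n);\Theta_i,z)-\sum_j\vartheta_jB_h(\cD(v_h)-\mu(t_j);\tilde c_i(t_j),z).
\end{align*}
Note that $\xi$ does not appear. Take $\delta_2\le\delta_1/2$. For small $h+\dt$ and any base
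point $\bv=\bc(t)$, $t\in\bar J_n$, Lemmas~\ref{lem:reg} and \ref{lem:ritz} give
\[
\norm{\sD\beps}_{L^4}\le2\delta_2,\qquad E\le C\delta_2,\qquad E\le C(h+\dt)+\norm\bTh_{1,h}.
\]

Subtract $N_i+\cM_i-\Sigma_i\phi\partial_tc_i=0$ in the first term of $\ell_i$. By the same two
lemmas,
\[
\norm{\hat\cM_i-\cM_i}_J+\norm{\Pi\partial_t\tilde c_i-\partial_tc_i}_J\le C(h+\dt),\qquad
\norm{\Pi\tilde q-q}_J\le C\sigma .
\]
By \eqref{f1} and \eqref{f3},
\[
\norm{N_{h,i}-N_i}\le C|\Pi\tilde q-q|+CE(1+\norm{\bv_h}_{2,h})
\le C\big(|\Pi\tilde q-q|+E+\delta_2\norm\bTh_{2,h}\big).
\]
The second term of $\ell_i$ is at most $C(h+\norm\bTh)\norm z$. By \eqref{B3} and
Lemma~\ref{lem:broken}, the third is at most $C\delta_2\norm\bTh_{2,h}\norm z$. By \eqref{B3} and
Lemma~\ref{lem:ritz}, the fourth is at most
\[
C\Big(h+\dt+\norm\bTh_{1,h}+\norm\bTh_{L^\infty}+\int_{J_n}\norm{\partial_tc}_2\Big)\norm z .
\]
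Finally, \eqref{lady} and \eqref{lady2} give
$\norm\bTh_{L^\infty}\le\delta_2\norm\bTh_{2,h}+C\delta_2^{-1}\norm\bTh_{1,h}$. Altogether,
\[
\norm{\ell_i}\le m(t)+C\delta_2\norm\bTh_{2,h}+C\delta_2^{-1}\norm\bTh_{1,h},\qquad\norm m_J\le C\sigma,
\]
with $C$ independent of $\delta_2$. The functional $\ell_1$ does not involve the costate, so for
$i=1$ we may take $v^*=v_h^*=0$ above and replace $\bTh$ by $\Theta$.

\emph{Conclusion.} Insert the bound for $\ell_1$ in \eqref{maxreg}, recalling that
$\Theta=\kappa\hat\theta$ with $\kappa\le1$. Fix $\delta_2$ so small that the term with
$\norm{\hat\theta}_{2,h}$ is absorbed. Gronwall's lemma gives the claim for $\theta$. In the bound
for $\ell_2$, the terms containing $\Theta$ are now $O(\sigma)$ in $L^2(J)$. The same argument,
backwards in time, gives the claim for $\theta^*$.
\end{proof}

The next theorem identifies the leading part of the error. Set
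\[
\Lambda=h^2+\dt^k+(1-\vs)h/\xi .
\]

\begin{theorem}\label{thm:second}
Let $\bc_h=I\tilde\bc+\bth$ solve \eqref{s1} with the control $\tilde q=q+\zeta\in\Qad$, and
suppose that $\sup_t\norm{\sD\hat\bth}_{L^4}\le\delta_2$. Then
\begin{gather}
\sup_t\norm{\bc_h-\bc}_{1,h}+\norm{\partial_t(\bc_h-\bc)}_J\le C\sigma,\label{first}\\
\norm{\bc_h-\bc-\by[\Pi\zeta]}_J+\norm{\cR g_h(\hat\bc_h)-g(\bc)-\cH\Pi\zeta}_J\le C(\Lambda+\rho^2).\label{second}
\end{gather}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:first} with $\kappa=1$ and Lemmas~\ref{lem:reg} and \ref{lem:ritz} give
\eqref{first}. They also show that Lemma~\ref{lem:exp} applies with $\bv=\bc(t)$, $t\in J_n$, and
with $\bv_h$ equal to the stage value of $\bc_h$ on $J_n$ or on $J_{n'}$. In both cases
\begin{equation}\label{EE}
E\le C\sigma,\qquad\norm{E_0}_J\le C(1-\vs)h/\xi .
\end{equation}
Test \eqref{s1} with $I_hz$, where $z\in Y$, and use \eqref{exp} and \eqref{os}. In the mass term,
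write $\partial_t\bc_h=\partial_t\bc+\partial_t(\bc_h-\bc)$ and apply \eqref{quad}. This gives
\begin{equation}\label{res}
\Sigma_i(\phi\,\partial_t(c_{h,i}-c_i),z)=\langle\Phi_i'(t)(\hat\bc_h-\bc,\Pi\tilde q-q),z\rangle+R_i(z),
\end{equation}
where
\begin{multline}\label{resb}
|R_i(z)|\le C\sigma(\sigma+|\Pi\tilde q-q|)\norm z_2+CE_0\norm z_1\\
+C\norm{\partial_t(\bc_h-\bc)}(h\norm z_1+h^2\norm z_2).
\end{multline}
Let $\approx$ denote equality up to $C(\Lambda+\rho^2)$ in $L^2(J;Y')$. Since
$\sigma^2\le C(\Lambda+\rho^2)$, we have $R_i\approx0$.

Next, $\norm{\hat\bc-\bc}_1\le C\dt$ for all $t$ and $\norm{q-\Pi q}_J\le C\dt$. We apply
\eqref{taylor} first with the base point $(\bc(t),q(t))$. We then apply it with the base point
$(\hat\bc,\Pi q)$, which is constant on each $J_n$, and average over $J_n$. The results are
\begin{align*}
\Phi(\hat\bc,\Pi q)&\approx\phi\Sigma\,\partial_t\bc+\Phi'(t)(\hat\bc-\bc,\Pi q-q),\\
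\phi\Sigma\,\partial_tI\bc=\Pi\Phi(\bc,q)&\approx\Phi(\hat\bc,\Pi q)+\Phi'(\hat\bc,\Pi q)(\Pi\bc-\hat\bc,0)
\approx\Phi(\hat\bc,\Pi q).
\end{align*}
The last step uses \eqref{princ} and $\norm{\Pi\bc-\hat\bc}_J\le C\dt^k$.

Put $\bd=\bc_h-I\bc$. Combining these two relations with \eqref{res} gives
$\phi\Sigma\,\partial_t\bd\approx\Phi'(t)(\hat\bd,\Pi\zeta)$. By \eqref{first},
$\norm{\hat\bd-\bd}_J\le\dt\norm{\partial_t\bd}_J\le C\sigma^2$, so $\hat\bd$ may be replaced by
$\bd$. In view of \eqref{lin}, the pair $(\omega,\omega^*)=\bd-\by[\Pi\zeta]$ satisfies
\[
\phi\,\partial_t\omega-\cA\omega\approx0,\qquad-\phi\,\partial_t\omega^*-\cA^*\omega^*\approx\cK\omega,
\qquad\norm{\omega(0)}\le Ch^2,\quad\omega^*(T)=0 .
\]
Here $\langle\cA\omega,z\rangle=(\omega,\cA^*z)$, and likewise for $\cA^*$, by the density of
$Y\cap W^{2,s}$ in $L^2$. Test the first relation with the solution $z\in X$ of
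$-\phi\partial_tz-\cA^*z=\omega$, $z(T)=0$. This gives $\norm\omega_J\le C(\Lambda+\rho^2)$, and
then $\cK\omega\approx0$ by \eqref{princ}. Testing the second relation with the solution of
$\phi\partial_tz-\cA z=\omega^*$, $z(0)=0$, gives the same bound for $\omega^*$. Since
$\norm{I\bc-\bc}_J\le C\dt^2$, the first half of \eqref{second} follows.

On $J_n$, the operator $\cR$ is a combination of two values, with bounded weights that sum to one.
Hence \eqref{expg} and \eqref{EE} give
\[
\norm{\cR g_h(\hat\bc_h)-g(\bc)-g'(\bc)(\cR\hat\bc_h-\bc)}_J\le C(\Lambda+\rho^2).
\]
Write $\cR\hat\bc_h-\bc=\bd+(\cR\hat\bd-\bd)+(\cR\hat\bc-\bc)$. The second term has norm at most
$C\dt\norm{\partial_t\bd}_J\le C\sigma^2$. The third has norm at most $C\dt^k$, because
$\bv\mapsto\cR\hat\bv$ locally reproduces polynomials of degree $k-1$ and does not reach across
$T_0$. Finally, $\bd$ may be replaced by $\by[\Pi\zeta]$, and $g'(\bc)\by[\Pi\zeta]=\cH\Pi\zeta$.
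\end{proof}

\paragraph{The discrete optimality system.}
We can now prove \eqref{intro}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, there are positive constants $\xi_0,h_0,\delta,C$ with the
following property. Let $k\in\{1,2\}$, $\vs\in\{0,1\}$, $\xi\ge\xi_0$ and $h+\dt\le h_0$. Then
\eqref{s1}--\eqref{s2} has a solution with
\begin{equation}\label{near}
\norm{q_h-q}_J+\sup_t\norm{\sD(\hat\bc_h-\bc)}_{L^4}\le\delta .
\end{equation}
Every solution with \eqref{near} satisfies
\begin{equation}\label{main}
\norm{q-q_h}_J+\norm{c-c_h}_J+\norm{c^*-c_h^*}_J\le C\Big(h^2+\dt^k+(1-\vs)\frac h\xi\Big)
\end{equation}
and, uniformly in time,
\begin{multline}\label{main1}
|q-q_h|+\norm{\bc-\bc_h}_{1,h}+\norm{\bu-\bu_h}+\norm{p-p_h}\\
+\norm{\bu^*-\bu_h^*}+\norm{p^*-p_h^*}\le C(h+\dt).
\end{multline}
\end{theorem}
\begin{proof}
\emph{The error bounds.} Let $\delta\le\min\{\delta_0,\delta_2/2\}$. Consider a solution of
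\eqref{s1}, with a control $q_h=q+\zeta\in\Qad$, that satisfies \eqref{near} and
\begin{equation}\label{vi}
\int_J\big(\alpha_0q_h+\cR g_h(\hat\bc_h)\big)\zeta\le0 .
\end{equation}
This inequality holds in particular under \eqref{s2}. For small $h_0$, \eqref{near} implies the
hypothesis of Theorem~\ref{thm:second}. Together with Lemma~\ref{lem:growth} and \eqref{vi}, that
theorem gives
\[
\delta_0\rho^2\le\norm{\cR g_h(\hat\bc_h)-g(\bc)-\cH\zeta}_J\,\rho
\le\big(C\Lambda+C\rho^2+\norm{\cH-\cH\Pi}\,\rho\big)\rho .
\]
The operator norm $\norm{\cH-\cH\Pi}$ tends to zero with $\dt$, because $\cH^*$ is compact and the
orthogonal projections $\Pi$ converge strongly to the identity. For small $\delta$ and $h_0$ we
conclude that $\rho\le C\Lambda$. Then \eqref{second} gives \eqref{main}.

In particular $\sigma\le C(h+\dt)$, so \eqref{first} bounds $\norm{\bc-\bc_h}_{1,h}$. Under
\eqref{s2}, it follows from \eqref{expg} and \eqref{EE} that $|q_h(t')-q(t)|\le C(h+\dt)$ for all
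$t,t'\in J_n$. The remaining bounds in \eqref{main1} follow from \eqref{f1}.

\emph{Existence.} Put $\lambda=h+\dt$ and $Q'=\{\tilde q\in\Qad:\norm{\tilde q-q}_J\le\lambda^{3/4}\}$.
Consider the finite-dimensional ball of all $\bTh$ with $\sup_t\norm{\sD\bTh}_{L^4}\le\delta_2$.
For $\bTh$ in this ball, let $\tilde q$ be the $L^2(J)$ projection of
$-\cR g_h(\bc^\circ+\bTh)/\alpha_0$ onto $Q'$. Solve \eqref{aux}, and retract $\hat\bth$ radially
onto the ball. This defines a continuous map of the ball into itself. By Brouwer's theorem it has
a fixed point $\bTh=\kappa\hat\bth$ with $\kappa\in(0,1]$.

Theorem~\ref{thm:first} gives $\nnorm\bth\le C\lambda^{3/4}$. We may use either the inverse
inequality in space, which is \eqref{h2} with $z=0$, or the fact that $\hat\bth$ is constant on
each $J_n$. Therefore
\[
\sup_t\norm{\hat\bth}_{2,h}\le C\min\{h^{-1},\dt^{-1/2}\}\nnorm\bth\le C\lambda^{-1/4}.
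\]
By \eqref{lady2}, $\sup_t\norm{\sD\hat\bth}_{L^4}\le C\lambda^{1/4}$. For small $h_0$ the
retraction is thus inactive. So $\kappa=1$, the pair $\bc_h=I\tilde\bc+\bth$ solves \eqref{s1} with
$q_h=\tilde q$, and \eqref{near} holds.

Since $q\in Q'$, the projection property gives \eqref{vi}. By the first part of the proof,
$\rho\le C\Lambda\le C\lambda<\lambda^{3/4}$. The additional constraint in $Q'$ is therefore
inactive, and by convexity $q_h$ is also the projection onto $\Qad$. This is \eqref{s2}.
\end{proof}

The spatial rate persists uniformly in time, up to a logarithm. We use a time-weighted dual
estimate in the manner of \cite{luskin82}.

\begin{theorem}\label{thm:unif}
In the setting of Theorem~\ref{thm:main}, every solution with \eqref{near} satisfies
\[
\sup_t\big(\norm{c-c_h}+\norm{c^*-c_h^*}\big)\le C\Big(h^2|\log h|^{1/2}+\dt+(1-\vs)\frac h\xi\Big).
\]
If $\vs=1$, the same bound holds for $\sup_t|q-q_h|$.
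\end{theorem}
\begin{proof}
Put $\lambda=h+\dt$, $\Lambda_1=h^2+\dt+(1-\vs)h/\xi$ and $\omega=c_h-c$. By the preceding proof,
$\sigma+|\Pi q_h-q|\le C\lambda$ for all $t$, and
$\norm{\hat\bc_h-\bc}_J+\norm{\Pi q_h-q}_J\le C\Lambda_1$. We also have
$\hat c_h-c=\omega+\tau(t)(\partial_t\omega+\partial_tc)$ with $|\tau|\le\dt$, and
$|(\partial_tc,\nabla\cdot(\mu\nabla z))|\le C\norm z_1$ for $z\in Y$. Hence \eqref{res},
\eqref{resb} and \eqref{princ} give
\begin{equation}\label{weak}
|(\phi\,\partial_t\omega,z)-(\omega,\nabla\cdot(\mu\nabla z))|
\le C\lambda^2\norm z_2+m(t)(\norm z_1+\lambda\norm z_2),
\end{equation}
where
\[
m=C\big(\norm{\hat\bc_h-\bc}+|\Pi q_h-q|+E_0+\dt+(h+\dt/\lambda)\norm{\partial_t(\bc_h-\bc)}\big).
\]
By \eqref{first} and \eqref{EE}, $\norm m_J\le C\Lambda_1$.

Fix $t_*$ and put $z_*=\mathcal O\omega(t_*)$. By \eqref{osw} and \eqref{main1},
\[
\norm{\omega(t_*)-z_*}\le C\lambda^2,\qquad Z:=\norm{z_*}+\lambda\norm{z_*}_1\le C(\norm{\omega(t_*)}+\lambda^2).
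\]
Let $z$ solve the Neumann problem $-\phi\partial_tz=\nabla\cdot(\mu\nabla z)$ on $(0,t_*)$, with
$z(t_*)=z_*$. Test this equation with $z$ and with $-(t_*-t+\lambda^2)\partial_tz$. Gronwall's
lemma and elliptic regularity give
\[
\norm{z(0)}^2+\int_0^{t_*}\big(\norm z_1^2+(t_*-t+\lambda^2)\norm z_2^2\big)\le CZ^2 .
\]
By the Cauchy--Schwarz inequality, $\int_0^{t_*}\norm z_2\le C|\log\lambda|^{1/2}Z$. Integrating
\eqref{weak} with this $z$, and using $\norm{\omega(0)}\le Ch^2$, we find
\[
(\phi\,\omega(t_*),z_*)\le C(\lambda^2|\log\lambda|^{1/2}+\Lambda_1)Z .
\]
It follows that $\norm{\omega(t_*)}\le C(\lambda^2|\log\lambda|^{1/2}+\Lambda_1)$. Distinguishing
the cases $h\ge\dt$ and $h<\dt$ shows that
$\lambda^2|\log\lambda|^{1/2}\le C(h^2|\log h|^{1/2}+\dt)$. The costate is treated in the same way,
with time reversed.

If $\vs=1$, then $E_0=0$, and \eqref{s2} and \eqref{expg} give
$|q_h-q|\le C(\sup_t\norm{\bc_h-\bc}+\dt+\lambda^2)$.
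\end{proof}

We do not claim uniqueness of the discrete solution. We also leave open whether the term $h/\xi$
is attained when $\vs=0$. For $\vs=0$ and fixed $\xi$, our estimates remain of first order in space.

\section{Remarks on implementation}\label{sec:impl}

The second-order schemes use the same spatial unknowns as the scheme of \cite{krs}. The gradient
$\nabla^1$ couples a triangle to its edge neighbours, as $A_h$ already does. Its use therefore does
not enlarge the element stencil of the saturation equations, and it allows a fixed penalty
parameter. The alternative $\vs=0$, $\xi\ge h^{-1}$ changes only a parameter in the spatial
assembly, but it worsens the conditioning.

Although $q_h$ is not a piecewise polynomial on the time grid, it is determined by the numbers
$g_h(\hat\bc_h)|_{J_n}$. On each $J_n$ it is a truncated affine function, so its mean $\Pi q_h$ is
available in closed form. Evaluating the right-hand side of \eqref{s2} for a given control
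consists of three steps.
\begin{enumerate}
\item March forward in time, solving the state equation in \eqref{s1} together with
\eqref{darcyh} for $\hat c_h$ and $(\bU_h,P_h)$.
\item March backward in time, solving the linear system for $\hat c_h^*$ and $(\bU_h^*,P_h^*)$.
\item Evaluate $g_h$ on each interval, apply $\cR$, and truncate.
\end{enumerate}
These steps can be placed inside a fixed-point or active set iteration such as the one described
in \cite{krs}. The convergence of such an iteration is not studied here.

\end{document}
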